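# Active Ornstein–Uhlenbeck particles in moving and breathing harmonic traps: a sharp second law and the limit of information efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much work a feedback controller can extract per unit of information from a one-dimensional overdamped active particle in a harmonic trap, starting from the steady state. Schüttler, Garcia-Millan, Cates and Loos obtained the efficiency bound $1/(4\ln2)\approx0.36$ for one design of engine and suggested that an adjustable stiffness could do better. For an active Ornstein–Uhlenbeck particle we prove a Jarzynski-type inequality for arbitrary driving of both trap center and stiffness. It implies that the supremum of the efficiency, over all measurements of the self-propulsion history and all feedback protocols, is exactly $1$. The same holds for Gaussian self-propulsion with a continuous, positive, nonincreasing spectrum, and for run-and-tumble particles at constant stiffness. With a single reading of the instantaneous self-propulsion, the supremum at constant stiffness is $1/2$ for both standard models. An adjustable stiffness leaves this value unchanged for the Ornstein–Uhlenbeck particle. For the run-and-tumble particle with weak thermal noise it raises the value strictly, but not above $0.64$. The run-and-tumble case with both general measurements and adjustable stiffness remains open.

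## I. Introduction

A colloid in a harmonic trap is the standard setting for exact results on the thermodynamic cost of control [1,2]. For a passive particle, the Jarzynski equality [3] and its feedback versions [4] limit the average work extracted in a cycle to the temperature times the information acquired. Active particles can deliver much more [5–7], and it is not obvious what should replace the temperature in this bound.

Schüttler, Garcia-Millan, Cates and Loos [8,9] found the minimum-work motion of a trap after one measurement of the self-propulsion. They treated the active Ornstein–Uhlenbeck particle (AOUP) and the run-and-tumble particle (RTP), and built an engine from their solution. Its information efficiency $\eta$ is the extracted work divided by $D_v\mathcal I$, where $D_v$ is the active diffusivity and $\mathcal I$ the mutual information. For that design they obtained $\eta\le1/(4\ln2)$, approached by the RTP. They suggested that richer machines, in particular with adjustable stiffness, could exceed this value, and argued that the RTP is the most efficient active particle.

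Later work covers feedback on the position [10,11], temporal correlations [12], an active Szilard engine with errors [13], and numerical control of several trap parameters [14]. Second laws for active engines have been formulated with temperatures that depend on the stiffness or the protocol [15,16], or with an additional information term [17]. Closest to our starting point, Szamel [18] showed that no single effective temperature gives a Jarzynski *equality* for a trapped AOUP. Sudden shifts require the equipartition temperature, as in Ref. [6], while slow shifts require the zero-frequency fluctuation–dissipation temperature. To our knowledge, the best efficiency over all measurements and protocols has not been determined.

In this work, we show that for the AOUP the zero-frequency temperature gives a Jarzynski *inequality* for every protocol of center and stiffness. Together with a refinement for single measurements, this yields the following suprema of $\eta$. Here $D$ is the thermal diffusivity, and the supremum includes the choice of initial stiffness.

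| Measurement | Stiffness | AOUP | RTP |
|---|---|---|---|
| One reading of $v(0)$ | constant | $1/2$ | $1/2$ |
| One reading of $v(0)$ | adjustable | $1/2$ | below $0.64$; above $1/2$ for small $D/D_v$ |
| Any measurement of the history of $v$ | constant | $1$ | $1$ |
| Any measurement of the history of $v$ | adjustable | $1$ | at least $1$; exact value open |

If the position may also be measured, each entry $1$ becomes $1+D/D_v$.

The main difficulty is the time-dependent stiffness, which makes the work an indefinite quadratic function of the noise. We show that the trap acts on the Fourier modes of the noise as a symplectic map. This connects the problem to passivity under Gaussian operations [19] and lets us use inequalities of Hiroshima [20] and of Bhatia and Jain [21].

We define the model in Sec. II, prove the fluctuation inequality in Sec. III, and add feedback in Sec. IV. Section V treats engines with a single reading, and Sec. VI concludes. The limiting arguments and the matrix inequalities are proved in the appendices.

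## II. Model

### A. Equation of motion and noise spectrum

The particle moves in the potential $V=\frac12k(x-\lambda)^2$. With the friction and $k_{\rm B}$ set to one,

$$
\dot x=-k(t)[x-\lambda(t)]+\zeta(t),\qquad \zeta=v+\sqrt{2D}\,\xi, \tag{1}
$$

where $\xi$ is unit Gaussian white noise and $D\ge0$. The self-propulsion $v$ is stationary, centered, independent of $\xi$, and unaffected by the trap.

For an AOUP, $\tau\dot v=-v+\sqrt{2D_v}\,\xi_v$ with a second unit white noise $\xi_v$. For an RTP, $v=\pm\omega$ changes sign at rate $1/(2\tau)$. With $D_v=\tau\omega^2$, both have covariance $\omega^2e^{-|t|/\tau}$. We define the spectrum by

$$
\langle v(t)v(0)\rangle=\int_{\mathbb R}\frac{d\Omega}{\pi}\,\Theta_v(\Omega)e^{i\Omega t}, \tag{2}
$$

so that $\Theta_v=D_v/(1+\Omega^2\tau^2)$ for both models. In general we put

$$
D_v=\Theta_v(0),\qquad \Theta=D+\Theta_v,\qquad T=D+D_v. \tag{3}
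$$

The steady variance of the position is

$$
\sigma(k)=\int_{\mathbb R}\frac{d\Omega}{\pi}\frac{\Theta(\Omega)}{k^2+\Omega^2}, \tag{4}
$$

which equals $[D+D_v/(1+k\tau)]/k$ for AOUPs and RTPs.

Sections III and IV cover two settings.

- **(G)** The process $v$ is Gaussian with continuous paths, and $\Theta_v$ is continuous, positive and nonincreasing in $|\Omega|$. The stiffness is adjustable. This includes the AOUP.
- **(R)** The particle is an RTP and the stiffness is constant.

### B. Protocols and work

A *protocol* is a right-continuous pair $(k(t),\lambda(t))$ of bounded variation with $\inf k>0$. It equals $(k_0,0)$ before some time $t_{\rm i}\le0$ and $(k_{\rm f},\lambda_{\rm f})$ from some time $t_{\rm f}$ on. The particle starts in the steady state, so

$$
x(t)=\int g_t(u)\,[k(u)\lambda(u)+\zeta(u)]\,du,\qquad g_t(u)=\mathbf 1_{u<t}\,e^{-\int_u^tk}. \tag{5}
$$

The work done on the particle is the Stieltjes integral

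$$
W=\int\Big[\tfrac12x^2\,dk-x\,d(k\lambda)+\tfrac12\,d(k\lambda^2)\Big], \tag{6}
$$

which includes the cost of jumps. We denote the quasistatic work by

$$
\Delta F=\frac12\int_{k_0}^{k_{\rm f}}\sigma(k)\,dk. \tag{7}
$$

### C. Central question: the largest information efficiency

A *controller* consists of a measurement record $m$, jointly distributed with the noise history $(v,\xi)$, and a measurable rule that assigns a protocol to each $m$. All these protocols share the same $k_0$. Our upper bounds do not use causality, and every controller we construct is causal. The information acquired is the mutual information

$$
\mathcal I=I[(v,\xi);m]. \tag{8}
$$

For one reading of $v(0)$, this is the quantity used in Ref. [8]. For successive readings $m_j$ of states $Z_j$, the chain rule gives $\mathcal I=\sum_jI[Z_j;m_j\,|\,m_1,\dots,m_{j-1}]$. For memoryless sensors this is at most $\sum_jI[Z_j;m_j]$, so our upper bounds also hold if each reading is charged separately.

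We speak of a *self-propulsion measurement* if $(m,v)$ is independent of $\xi$. This allows any number of noisy, adaptive or time-averaged readings of $v$.

An *engine* is a controller with $k_{\rm f}=k_0$ and $0<\mathcal I<\infty$. It may run through any number of cycles, with or without relaxation between them. As in Ref. [8], its efficiency is

$$
\eta=\frac{-\langle W\rangle}{D_v\,\mathcal I}. \tag{9}
$$

We seek the supremum of $\eta$ over engines, including the choice of $k_0$.

## III. Open-loop control

In this section the protocol is fixed in advance.

### A. Fluctuation inequality

**Theorem 1.** *In settings* (G) *and* (R)*, every protocol satisfies*

$$
\big\langle e^{-(W-\Delta F)/T}\big\rangle\le1,\qquad T=D+D_v. \tag{10}
$$

It follows that $\langle W\rangle\ge\Delta F$ and $P(W\le\Delta F-w)\le e^{-w/T}$. The mean work depends only on the noise covariance, so $\langle W\rangle\ge\Delta F$ also holds for an RTP with time-dependent stiffness.

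### B. The trap as a symplectic map

Appendix A reduces setting (G) to step protocols that end at $(k_0,0)$, and then to the following model with finitely many modes.

Take an interval $[-\Lambda/2,\Lambda/2]$ containing all the steps. Let $\mathcal H$ be spanned by the orthonormal functions

$$
\sqrt{2/\Lambda}\cos\Omega_jt,\qquad\sqrt{2/\Lambda}\sin\Omega_jt,\qquad\Omega_j=(2j-1)\pi/\Lambda,\quad j=1,\dots,n,
$$

with the cosines listed first. These functions are antiperiodic, so there is no zero mode. The time derivative acts on $\mathcal H$ as the invertible antisymmetric matrix $\partial=RJ$, where

$$
R={\rm diag}(\Omega_1,\dots,\Omega_n,\Omega_1,\dots,\Omega_n),\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
$$

Let $\Pi$ be the orthogonal projection onto $\mathcal H$, and put $K=\Pi k\Pi$ and $f=\Pi(k\lambda)$. The matrix $K$ is positive definite on $\mathcal H$, so $\partial\pm K$ are invertible. The finite model is

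$$
\partial x=f-Kx+\zeta, \tag{11}
$$

where $\zeta\in\mathcal H$ is a centered Gaussian vector with covariance $C=2\Theta(R)$. The work is again given by Eq. (6).

The potential energy is the same at both ends of the interval. Hence $W=\int k(\lambda-x)\dot x\,dt=(f-Kx)\cdot\partial x$. Applying $4a\cdot b=\|a+b\|^2-\|a-b\|^2$ and Eq. (11) gives

$$
W=\tfrac14\|U\zeta+h\|^2-\tfrac14\|\zeta\|^2,\qquad U=(\partial-K)(\partial+K)^{-1},\qquad h=(1+U)f. \tag{12}
$$

For either sign,

$$
(\partial\pm K)^{\mathsf T}\partial^{-1}(\partial\pm K)=-\partial+K\partial^{-1}K.
$$

Therefore $U^{\mathsf T}\partial^{-1}U=\partial^{-1}$. Since $\partial^{-1}=-R^{-1/2}JR^{-1/2}$, this says that

$$
S=R^{-1/2}UR^{1/2}\quad\text{satisfies}\quad S^{\mathsf T}JS=J. \tag{13}
$$

Equation (12) is thus the energy change of a set of oscillators with frequencies $\Omega_j$ under an affine canonical transformation.

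### C. Gaussian self-propulsion

Put $G=T\,\Theta(R)^{-1}-1$. In setting (G), its diagonal entries are nonnegative and nondecreasing in $\Omega_j$. The density of $\zeta$ is proportional to $\exp[-\zeta\cdot(1+G)\zeta/4T]$. Multiplication by $e^{-W/T}$ turns the exponent into

$$
-\frac1{4T}\big(\zeta\cdot G\zeta+\|U\zeta+h\|^2\big).
$$

The maximum of this expression is at most zero, so Gaussian integration yields

$$
\langle e^{-W/T}\rangle\le\left[\frac{\det(G+1)}{\det(G+U^{\mathsf T}U)}\right]^{1/2}. \tag{14}
$$

Appendix B1 shows that Eq. (13) and the monotonicity of $G$ imply

$$
\det(G+U^{\mathsf T}U)\ge\det(G+1). \tag{15}
$$

Thus $\langle e^{-W/T}\rangle\le1$ in the finite model. By Appendix A, the variable $W-\Delta F$ of the original protocol is an iterated limit in distribution of such works. Fatou's lemma gives Eq. (10).

### D. Run-and-tumble particles

At constant stiffness, inserting Eq. (5) into Eq. (6) gives

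$$
W=\frac k2\iint e^{-k|t-t'|}d\lambda(t)\,d\lambda(t')-\int\phi\,\zeta\,du=\int\phi^2\,du-\int\phi\,\zeta\,du, \tag{16}
$$

where $\phi(u)=k\int_{t>u}e^{-k(t-u)}d\lambda(t)$ is bounded and integrable.

Let $\psi$ be bounded with compact support. Consider the averages of $\exp\int^t\psi v$ restricted to the events $v(t)=\pm\omega$. They form a vector that starts at $(\frac12,\frac12)$ and evolves with the symmetric generator

$$
\begin{pmatrix}\omega\psi-\gamma&\gamma\\ \gamma&-\omega\psi-\gamma\end{pmatrix},\qquad\gamma=\frac1{2\tau}.
$$

Its largest eigenvalue is $\sqrt{\gamma^2+\omega^2\psi^2}-\gamma\le D_v\psi^2$, which bounds the growth rate of the Euclidean norm. The sum of the two components is at most $\sqrt2$ times that norm, so

$$
\big\langle e^{\int\psi v}\big\rangle\le e^{D_v\int\psi^2}. \tag{17}
$$

Bounded convergence extends this to $\psi=\phi/T$. The independent thermal noise contributes a factor $e^{D\int\psi^2}$. Hence $\langle e^{\int\phi\zeta/T}\rangle\le e^{\int\phi^2/T}$, and Eq. (16) completes the proof of Theorem 1. ∎

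## IV. Closed-loop control

We now let both center and stiffness depend on the measurement record.

**Theorem 2.** *In settings* (G) *and* (R)*, every controller with $\mathcal I<\infty$ satisfies*

$$
\langle W-\Delta F\rangle\ge-(D+D_v)\,\mathcal I. \tag{18}
$$

*For self-propulsion measurements, and any $D\ge0$,*

$$
\langle W-\Delta F\rangle\ge-D_v\,\mathcal I. \tag{19}
$$

*Both constants are optimal. The supremum of $\eta$ is $1$ for self-propulsion measurements and $1+D/D_v$ for unrestricted measurements.*

### A. Second law with feedback

We use the change of measure of Sagawa and Ueda [4]. Let $e^{\iota}$ be the density of the joint law of noise and record with respect to the product of their marginals, so that $\langle\iota\rangle=\mathcal I$. Under the product law, the protocol is independent of the noise. Applying Theorem 1 for each $m$ gives

$$
\big\langle e^{-(W-\Delta F)/T-\iota}\big\rangle\le\big\langle e^{-(W-\Delta F)/T}\big\rangle_{\rm product}\le1. \tag{20}
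$$

In particular, the negative part of $W-\Delta F$ is integrable, and Jensen's inequality gives Eq. (18).

For a self-propulsion measurement, write $x=x_{\rm a}+x_{\rm th}$, where $x_{\rm th}$ is the contribution of $\sqrt{2D}\xi$ to Eq. (5). Given $(v,m)$, this term is centered. Therefore

$$
\langle W\,|\,v,m\rangle=W_{\rm a}+\frac12\int\langle x_{\rm th}^2\,|\,m\rangle\,dk\ \ge\ W_{\rm a}+\frac D2\ln\frac{k_{\rm f}}{k_0}, \tag{21}
$$

where $W_{\rm a}$ is the work at $D=0$. The inequality is the ordinary second law for a passive particle [3]. The logarithmic term is exactly the thermal part of $\Delta F$. Applying Eq. (18) at $D=0$ to $W_{\rm a}$ proves Eq. (19).

### B. Approaching the bound

Let $Y$ be a centered observable with finite variance. Read it with an independent Gaussian error of variance $\epsilon^2$, and put $\rho={\rm Var}\,Y/\epsilon^2$ and $\hat Y=\langle Y|m\rangle$.

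The conditional mean is at least as accurate as the best linear estimate, so $\langle\hat Y^2\rangle\ge\rho\,{\rm Var}\,Y/(1+\rho)$. The capacity of the Gaussian channel gives $\mathcal I\le\frac12\ln(1+\rho)\le\rho/2$. Hence

$$
\frac{\langle\hat Y^2\rangle}{\mathcal I}\ge\frac{2\,{\rm Var}\,Y}{1+\rho}. \tag{22}
$$

Choose either $Y=x(0)$ or the time-averaged self-propulsion $Y=\int_0^\infty e^{-k_0u}v(-u)\,du$. In both cases $\langle x(0)|m\rangle=\hat Y$. As for a passive particle [2], shifting the center to $\hat Y$ at $t=0$ extracts the mean work $k_0\langle\hat Y^2\rangle/2$.

The work extracted per unit of information is therefore at least $k_0{\rm Var}\,Y/(1+\rho)$. By Eq. (4), as $k_0\to0$ and $\rho\to0$, this tends to $D+D_v$ for the first choice and to $D_v$ for the second. This proves Theorem 2. ∎

It also follows that $T$ in Theorem 1 cannot be replaced by a smaller positive constant valid for all $k_0$.

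## V. Information engine with a single reading

We return to the measurement scheme of Ref. [8], in which $m$ depends on the noise only through $v(0)$. The statistics of the measurement error are now arbitrary.

**Theorem 3.** *Let $\eta^*$ be the supremum of the efficiency over engines with a single reading of $v(0)$.*

1. *At constant stiffness, $\eta^*=1/2$ for AOUPs and RTPs.*
2. *With adjustable stiffness, $\eta^*=1/2$ for AOUPs.*
3. *With adjustable stiffness, $\eta^*\le1-1/(4\ln2)<0.64$ for RTPs. If $D/D_v$ is sufficiently small, then $\eta^*>1/2$.*

### A. Work for a given outcome

Equation (21) uses no assumption on the law of $v$. It shows that thermal noise cannot lower the work of such an engine, so we set $D=0$ for the upper bounds.

Let $z$ and $s$ be the mean and variance of $v(0)/\omega$ given $m$, and put $c(t)=\omega e^{-|t|/\tau}$. For both models,

$$
\langle v(t)\rangle_m=z\,c(t),\qquad {\rm Cov}_m[v(t),v(t')]=\omega^2e^{-|t-t'|/\tau}+(s-1)\,c(t)c(t'). \tag{23}
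$$

For the AOUP this holds because $v-c\,v(0)/\omega$ is independent of $v(0)$. For the RTP, reversibility gives the mean at negative times as well as positive ones. The symmetry $v\to-v$ shows that $\langle v(t)v(t')|v(0)\rangle$ does not depend on $v(0)$, and $s=1-z^2$.

The conditional mean work depends only on these moments. In the finite model, put $C_j=2\Theta(\Omega_j)$ and let $c$ be the vector with zero sine components and cosine components

$$
c_j=\sqrt{C_j}\,b_j,\qquad b_j=\Big(C_j\Big/\sum_{i\le n}C_i\Big)^{1/2}.
$$

Give the noise mean $zc$ and covariance $C^{(s)}=C+(s-1)cc^{\mathsf T}$. Equation (12) yields

$$
4\langle W\rangle_m=\|zUc+h\|^2+{\rm tr}\,UC^{(s)}U^{\mathsf T}-{\rm tr}\,C-(z^2+s-1)\|c\|^2. \tag{24}
$$

Appendix B2 proves that, for $s>0$,

$$
{\rm tr}\,UC^{(s)}U^{\mathsf T}-{\rm tr}\,C\ge\sum_{l=1}^n(C_l-C_{l+1})\ln[1+(s-1)p_l], \tag{25}
$$

where $p_l=\sum_{j\le l}b_j^2$ and $C_{n+1}=0$.

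Let $n\to\infty$ and then $\Lambda\to\infty$. Then $\|c\|^2\to D_v$, and $p_l$ approaches $p=(2/\pi)\arctan(\Omega_l\tau)$ uniformly. In this variable $2\Theta=D_v(1+\cos\pi p)$, so the sum in Eq. (25) becomes a Stieltjes integral. By Appendix A, every engine obeys

$$
-\langle W\rangle_m\le\frac{D_v}4\Big\{z^2+s-1-\pi\int_0^1\sin(\pi p)\ln[1+(s-1)p]\,dp\Big\}. \tag{26}
$$

For a fixed protocol, both sides are continuous at $s=0$, so that case is included. At constant stiffness $U$ is orthogonal, and Eq. (24) gives the simpler bound

$$
-\langle W\rangle_m\le D_vz^2/4. \tag{27}
$$

### B. Upper bounds on the efficiency

The information $\mathcal I$ is the average over $m$ of $\mathcal I_m$, the relative entropy of the posterior of $v(0)$ with respect to its prior.

For the AOUP, the Gaussian maximizes entropy at given variance, so

$$
\mathcal I_m\ge\tfrac12(z^2+s-1-\ln s). \tag{28}
$$

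Concavity gives $\ln[1+(s-1)p]\ge p\ln s$, and $\pi\int_0^1p\sin(\pi p)\,dp=1$. Equation (26) thus implies $-\langle W\rangle_m\le D_v\mathcal I_m/2$. Hence $\eta\le1/2$, however the stiffness is varied.

For the RTP, put $\mu=z^2\in[0,1]$. Then

$$
\mathcal I_m=\tfrac{1+z}2\ln(1+z)+\tfrac{1-z}2\ln(1-z)=\sum_{r\ge1}\frac{\mu^r}{2r(2r-1)}, \tag{29}
$$

so $\mu/2\le\mathcal I_m\le\mu\ln2$. At constant stiffness, Eq. (27) gives $\eta\le1/2$. For adjustable stiffness, we expand Eq. (26) at $s=1-\mu$:

$$
-\frac{\langle W\rangle_m}{D_v}\le\sum_{r\ge1}\frac{M_r\,\mu^r}{2r},\qquad M_r=\frac\pi2\int_0^1p^r\sin(\pi p)\,dp. \tag{30}
$$

To bound $M_r$, compare the probability densities $\frac\pi2\sin\pi p$ and $6p(1-p)$, both of mean $1/2$. Their ratio is proportional to $1/[\Gamma(1+p)\Gamma(2-p)]$, which is symmetric and log-concave. The first density is therefore the larger one on a central interval and the smaller one outside it.

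Subtract from the convex function $p^r$ its chord through the endpoints of that interval. The result has the opposite sign to the difference of the densities, and the chord integrates to zero against that difference. Consequently

$$
M_r\le\frac6{(r+2)(r+3)}\le\frac1{2r-1},
$$

where the last step is $(r-3)(r-4)\ge0$ for integer $r$. Using this for $r\ge2$, together with $M_1=1/2$, we find

$$
-\frac{\langle W\rangle_m}{D_v}\le\mathcal I_m-\frac\mu4\le\Big(1-\frac1{4\ln2}\Big)\mathcal I_m. \tag{31}
$$

This proves all the upper bounds in Theorem 3.

### C. Protocols that give the lower bounds

Write $\hat x=\langle x\rangle_m$ and $\hat v=\langle v\rangle_m$. Equation (6) splits as

$$
\langle W\rangle_m=W[\hat x]+\frac12\int{\rm Var}_m\,x\;dk, \tag{32}
$$

where $W[\hat x]$ is the work along the mean trajectory. The variance does not depend on $\lambda$.

Following Refs. [8,22], let the mean trap force be $-\hat v/2$. That is, set $\lambda=\hat x-\hat v/(2k)$ for $0\le t<t_{\rm f}$, and $\lambda_{\rm f}=\hat x(t_{\rm f})$. For any $k(t)$ that equals $k_0$ at negative times,

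$$
-W[\hat x]=\frac{k_0}2\hat x(0)^2+\frac14\int_0^{t_{\rm f}}\hat v^2dt=D_vz^2\left[\frac{k_0\tau}{2(1+k_0\tau)^2}+\frac{1-e^{-2t_{\rm f}/\tau}}8\right]. \tag{33}
$$

Choose $k_0\tau=1$ and $t_{\rm f}\to\infty$, so that the bracket tends to $1/4$. At constant stiffness, Eq. (22) with $Y=v(0)/\omega$ and $\rho\to0$ gives $\eta\to1/2$. This completes parts 1 and 2.

For part 3, take an RTP with $D=0$ and use units $\tau=\omega=k_0=1$. Read the sign of $v(0)$ with error probability $(1-\sqrt\mu)/2$, so that $z^2=\mu$ for both outcomes. As long as $k=1$, Eqs. (5) and (23) give

$$
{\rm Var}_m\,x(t)=\tfrac12-\mu\,(t+\tfrac12)^2e^{-2t},\qquad t\ge0.
$$

This variance is smallest at $t=1/2$, where it equals $\frac12-\mu/e$. At that moment, raise the stiffness suddenly to $1+\alpha$. Then return it slowly to $1$, as in Appendix A2. In the slow limit, Eqs. (32) and (33) give

$$
-\langle W\rangle=\frac\mu4-\frac\alpha2\Big(\frac12-\frac\mu e\Big)+\frac12\int_1^{1+\alpha}\frac{dk}{k(1+k)}. \tag{34}
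$$

The integrand is convex, hence at least $\frac12-\frac34(k-1)$. With $\alpha=4\mu/(3e)$ we obtain

$$
-\langle W\rangle\ge\frac\mu4+\frac{\mu^2}{3e^2},\qquad\text{while}\qquad\frac{\mathcal I}2=\frac\mu4+\frac{\mu^2}{24}+O(\mu^3).
$$

Since $3e^2<24$, a small $\mu$ and a sufficiently slow return of finite duration give $\eta>1/2$. For that protocol, thermal noise adds a cost proportional to $D$. The strict inequality therefore persists for small $D/D_v$. ∎

The same stiffness stroke also improves the error-free engine. With $\mu=1$ and $\alpha=1.3$, Eq. (34) gives $\eta\approx0.476$, compared with $0.361$ at constant stiffness.

### D. Other models of self-propulsion

The covariance alone does not bound the efficiency. Let $v$ be redrawn at rate $1/\tau$, taking the value $0$ with probability $1-q$ and each of $\pm\omega/\sqrt q$ with probability $q/2$.

This process has covariance $\omega^2e^{-|t|/\tau}$ and conditional mean $v(0)e^{-|t|/\tau}$. By Eq. (33), an error-free reading at constant stiffness yields the same mean work as for an RTP. However,

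$$
\mathcal I=-(1-q)\ln(1-q)-q\ln(q/2)
$$

tends to zero as $q\to0$, so $\eta\to\infty$. The expectation of Refs. [8,9] that the RTP is the most efficient active particle therefore fails for swimmers that rest most of the time.

## VI. Conclusion

An AOUP in a harmonic trap, started in its steady state, obeys a second law with feedback at the temperature $D+D_v$, for arbitrary driving of center and stiffness. For measurements of the self-propulsion, the exact limit of the information efficiency is $1$. With one instantaneous reading it is $1/2$.

For a single reading, the suggestion of Refs. [8,9] about the stiffness has a model-dependent answer. Adjusting the stiffness does not raise the best efficiency of the AOUP, but it does raise that of the RTP when thermal noise is weak. A reading also reduces the positional variance, and a stiffness stroke converts this reduction into work. For the RTP, the same reduction costs less information.

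We have not bounded the efficiency of an RTP that combines general measurements with an adjustable stiffness. The engines that approach our exact limits deliver vanishing power, so the trade-off at finite power is also open. Finally, the proof of Theorem 1 in setting (G) uses both the harmonic potential and the monotone spectrum. Asymmetric obstacles [23] and baths with nonmonotonic effective temperature [24] are known to allow work extraction without any measurement.

## Appendix A: Reduction to finitely many modes

We take three successive limits. In setting (G), they express $W-\Delta F$ as a limit in distribution of works of the finite model. Under the conditional moments (23), they express $\langle W\rangle_m-\Delta F$ as a limit of the mean works (24). Each approximation keeps a constant stiffness constant.

### 1. Step protocols

Sample the protocol on a grid of $[t_{\rm i},t_{\rm f}]$ and hold it constant between grid points. As the mesh vanishes, the sampled protocols converge boundedly and almost everywhere, with uniformly bounded variation.

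Grönwall's inequality, applied to the integrated form of Eq. (1), shows that the trajectories converge uniformly on this interval, both almost surely and in mean square. Since $x$ is continuous, the Riemann–Stieltjes sums for the work converge to Eq. (6), almost surely and in mean.

### 2. Closing the protocol

Append $N$ equal steps $(\delta k,\delta\lambda)$ from $(k_{\rm f},\lambda_{\rm f})$ to $(k_0,0)$, each preceded by a waiting time $t_{\rm w}$. Step $j$ costs

$$
\tfrac12\delta k\,y_j^2-k_j\,\delta\lambda\,y_j+\tfrac12k_j\,\delta\lambda^2,
$$

where $y_j=x-\lambda$ just before the step and $k_j$ is the stiffness after it.

As $t_{\rm w}\to\infty$, the means of the $y_j$ vanish and their variances tend to $\sigma(k_j-\delta k)$. Their mutual covariances vanish by the Riemann–Lebesgue lemma. The same limits hold under Eq. (23), because $c(t)\to0$.

Letting $N\to\infty$ afterwards, the mean return work tends to $-\Delta F$. In setting (G), the limiting $y_j$ are independent Gaussians, so the limiting variance of the return work is $O(1/N)$. Along a suitable sequence, the return work thus converges to $-\Delta F$ in probability.

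### 3. Fourier truncation

For a step protocol, $W$ is a quadratic polynomial in the positions at finitely many times. It therefore suffices to prove convergence of the means and covariances of these positions.

In the finite model, $x(t)=g_t^n\cdot(f+\zeta)$, where $(K-\partial)g_t^n=\Pi\delta_t$. Let $Q=(1-d/du)^{-1}$ on $L^2[-\Lambda/2,\Lambda/2]$ with antiperiodic boundary conditions. This operator is compact and commutes with $\Pi$, and $Q\delta_t\in L^2$. The equation for $g_t^n$ becomes

$$
[1+\Pi Q(k-1)]\,g_t^n=\Pi Q\delta_t.
$$

The operator $1+Q(k-1)$ is injective, since an antiperiodic solution of $kg-\dot g=0$ has $\int kg^2=0$. It is invertible by the Fredholm alternative. As $n\to\infty$, $\Pi Q\to Q$ in norm. Hence $g_t^n$ converges in $L^2$ to the antiperiodic solution of $kg-\dot g=\delta_t$, which is

$$
g_t^\Lambda(u)=g_t(u)+\beta\,e^{-\int_u^{\Lambda/2}k},\qquad|\beta|\le g_t(-\Lambda/2)=O(e^{-k_0\Lambda/2}).
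$$

The means therefore converge to those of Eq. (5) as $\Lambda\to\infty$.

Up to an exponentially small $L^2$ error, $g_t^\Lambda$ also equals the antiperiodic sum $\sum_{r\in\mathbb Z}(-1)^rg_t(u+r\Lambda)$. The Fourier coefficients of this sum are samples of the Fourier transform $\tilde g_t$. Since $\Theta\le T$, the covariance of $x(t)$ and $x(t')$ in the limit $n\to\infty$ is

$$
\frac1\Lambda\sum_{\Omega=\pm\Omega_j}2\Theta(\Omega)\,\tilde g_t(\Omega)\overline{\tilde g_{t'}(\Omega)}+o(1).
$$

Each $g_t$ is integrable and of bounded variation, so $\tilde g_t$ is continuous and $O(1/|\Omega|)$. This Riemann sum thus converges to $\int\Theta\,\tilde g_t\overline{\tilde g_{t'}}\,d\Omega/\pi$, the covariance of Eq. (5).

In Sec. V, the additional terms in the moments involve only $g_t^n\cdot c$. There

$$
c_j=\sqrt{2/\Lambda}\;C_j/\omega_*,\qquad\omega_*^2=\frac2\Lambda\sum_{i\le n}C_i\to\omega^2.
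$$

So $c$ is the projection of the antiperiodic sum of $\omega^2e^{-|t|/\tau}/\omega_*$. It converges in $L^2$ to $\omega e^{-|t|/\tau}$. This gives the convergence of the additional terms, and also $\|c\|^2\to D_v$.

## Appendix B: Matrix inequalities

By Williamson's theorem, a real positive definite $2n\times2n$ matrix $A$ has symplectic eigenvalues $0<d_1(A)\le\dots\le d_n(A)$, where $\pm id_j(A)$ are the eigenvalues of $JA$. They are invariant under symplectic congruence, and $\det A=\prod_jd_j(A)^2$.

We use the following result of Hiroshima [20], in the form of Theorem 5(i) of Ref. [21]. For $1\le l\le n$,

$$
2\sum_{j\le l}d_j(A)=\min\big\{{\rm tr}\,X^{\mathsf T}AX:\ X\in\mathbb R^{2n\times2l},\ X^{\mathsf T}J_{2n}X=J_{2l}\big\}. \tag{B1}
$$

In particular, the left side is superadditive in $A$.

### 1. Proof of Eq. (15)

By continuity we may assume that $G$ is positive definite. Let $G_j$ be its entry at frequency $\Omega_j$, and put

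$$
A=R^{1/2}(G+U^{\mathsf T}U)R^{1/2}=RG+S^{\mathsf T}RS.
$$

The two summands have symplectic eigenvalues $\Omega_jG_j$ and $\Omega_j$, both in nondecreasing order. With $a_j=\Omega_j(G_j+1)$ and $d_j=d_j(A)$, superadditivity gives $\sum_{j\le l}(d_j-a_j)\ge0$ for all $l$. Summation by parts, with $1/d_{n+1}=0$, yields

$$
\sum_j\ln\frac{d_j}{a_j}\ge\sum_j\frac{d_j-a_j}{d_j}=\sum_l\Big(\frac1{d_l}-\frac1{d_{l+1}}\Big)\sum_{j\le l}(d_j-a_j)\ge0.
$$

Thus $\det A\ge\det R\,\det(G+1)$, which is Eq. (15). ∎

### 2. Proof of Eq. (25)

Put $B=R^{-1/2}C^{(s)}R^{-1/2}$, and let $\nu_1\ge\dots\ge\nu_n$ be its symplectic eigenvalues. Then

$$
{\rm tr}\,UC^{(s)}U^{\mathsf T}={\rm tr}\,R\,SBS^{\mathsf T}.
$$

Write $R=\sum_l(\Omega_l-\Omega_{l-1})P_l$, where $\Omega_0=0$ and $P_l$ projects onto the modes $j\ge l$. Equation (B1) gives ${\rm tr}\,P_lSBS^{\mathsf T}\ge2\sum_{j\ge l}\nu_j$. Hence

$$
{\rm tr}\,UC^{(s)}U^{\mathsf T}\ge2\sum_j\Omega_j\nu_j. \tag{B2}
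$$

Let $E={\rm diag}(E_j)$ with $E_j=C_j/\Omega_j$. The matrix $B$ is block diagonal, with cosine block $E^{1/2}[1+(s-1)bb^{\mathsf T}]E^{1/2}$ and sine block $E$. It is positive definite because $\|b\|=1$ and $s>0$.

The $\nu_j^2$ are the eigenvalues of the product of these blocks, and hence of the symmetric matrix $E[1+(s-1)bb^{\mathsf T}]E$. By Cauchy interlacing, the product of its $l$ largest eigenvalues is at least its leading $l\times l$ minor:

$$
\prod_{j\le l}\nu_j^2\ge[1+(s-1)p_l]\prod_{j\le l}E_j^2. \tag{B3}
$$

Finally, ${\rm tr}\,C=2\sum_j\Omega_jE_j$. Equation (B2), the inequality $y-1\ge\ln y$, and summation by parts give

$$
{\rm tr}\,UC^{(s)}U^{\mathsf T}-{\rm tr}\,C\ge\sum_jC_j\ln\frac{\nu_j^2}{E_j^2}=\sum_l(C_l-C_{l+1})\sum_{j\le l}\ln\frac{\nu_j^2}{E_j^2}.
$$

Since $C_l\ge C_{l+1}$, Eq. (B3) proves Eq. (25). ∎
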